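# Hard Budgets and Constrained Allocations: Exact Values of Colonel Blotto Games with Finely Divided Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitors are often limited in which contests they can enter and in how little they can commit to each. Such limits have recently been studied in General Lotto games, where budgets hold only in expectation. We study the Colonel Blotto game, where they hold on every play. Each contest consists of battlefields, and each player's vector of contest totals must lie in an arbitrary finite union of compact convex sets. We prove that a finite-dimensional convex program gives the exact value whenever each battlefield carries a sufficiently small share of its contest, and we bound the error otherwise. The required share depends on the instance. It is explicit when one player faces minimum investments and the other is unconstrained. The value can differ from the General Lotto value however finely the contests are divided. Against an unconstrained opponent, and for finely divided contests, a player restricted to any family of contest sets secures at least half of its Lotto payoff. A player restricted to $K$ contests secures at least the fraction $K/(K+1)$. Both constants are sharp.

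## I. Introduction

Organizations that compete for many targets usually face rules about where their resources can go. An army may sustain operations in only a few theaters, and a firm must pass a minimum scale in every market it enters. Within a theater or market, resources can be divided much more freely. In either case the budget must be respected by the allocation that is actually carried out.

The Colonel Blotto game is the standard model of allocation under such a hard budget [1], [2]. Much of the literature works with its General Lotto relaxation, which imposes the budget in expectation [3]–[5]. Without further constraints this substitution is well justified, because the two games have the same value once every battlefield is small enough. This was proved for equal battlefields by Roberson [2], and for unequal ones by Perchet, Rigollet and Le Gouic [6]. Bichler and Ghosh [7] recently gave an exact sampler in that regime and an approximation scheme for all unconstrained instances.

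Paarporn and Marden [8] asked how equilibrium analysis changes when allocations are structurally constrained. They proposed bounds for a General Lotto game in which one player can enter only one contest. They left open the exact value, the case of $K$ contests, and minimum investment thresholds. Their model also raises a prior question: *what is the value of a constrained game with hard budgets, and does General Lotto still predict it?*

We answer this question for constraints on contest totals, when the contests are finely divided into battlefields. Our main result, Theorem 3.1, allows both players any finite union of compact convex sets of totals, and identifies the exact value with that of a convex program. Theorem 3.2 shows that General Lotto can give the wrong value under every nontrivial support constraint. Against an unconstrained opponent, it also determines how large the discrepancy can be. As one consequence, the lower bound stated in [8] fails for the Lotto game considered there, but is the exact value of the corresponding finely divided Blotto game.

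The discrepancy has a simple cause. A Lotto player can save resources when it enters one set of contests and spend them when it enters another. Dividing contests into more battlefields does not give a Blotto player this ability. The correct relaxation imposes the budget *conditionally on the plan chosen*, so that each player in effect selects a private type.

The closest earlier model with private types is that of Paarporn et al. [9]. They solve Lotto games in which one player has two possible budgets, and study randomized assignments to two fronts under an expected budget. A different two-level model, in which allocations determine subgames, appears in [10]. Our proofs use the joint mixability theorem of Wang and Wang [11] and a feasibility condition of the kind introduced by Border [12]. They also adapt vertex rounding from [6], coupling ideas from [7], [13], and the bi-pooling argument of [14], [15].

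## II. Problem formulation

### A. General Lotto games

Players $\mathcal X$ and $\mathcal Y$ compete over contests $\mathcal C=\{1,\dots,C\}$, with values $v_c>0$ that sum to one. In the General Lotto game, each player chooses a random vector in $\mathbb R_+^C$ whose expected sum is at most its budget, $X>0$ or $Y>0$. The larger allocation wins a contest, and ties go to $\mathcal X$. The value to $\mathcal X$ is [3], [4]

$$
\pi^{\rm GL}(X,Y)=\begin{cases}X/(2Y),&X\le Y,\\ 1-Y/(2X),&X>Y.\end{cases}
$$

On a single contest, an optimal distribution function (CDF) for the player with budget $Z\in\{X,Y\}$ is

$$
\Phi_Z(t)=\min\Big\{1,\ 1-\frac ZR+\frac{Zt}{2R^2}\Big\},\qquad t\geq 0,\quad R=\max\{X,Y\}. \tag{1}
$$

Let $\mathcal S$ be a family of subsets of $\mathcal C$ that contains all singletons and is closed under taking subsets. Suppose that the set of contests to which $\mathcal Y$ sends resources must belong to $\mathcal S$. We write $V^{\rm L}(\mathcal S)$ for the supremum of the payoffs that $\mathcal Y$ can then guarantee in the Lotto game. The family of sets of size at most $K$ is denoted $\mathcal S_K$. The main model of [8] is $\mathcal S_1$.

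### B. Colonel Blotto games with constrained allocations

Now let contest $c$ consist of finitely many battlefields $(c,i)$, with values $v_cw_{c,i}$, where $w_{c,i}>0$ and $\sum_iw_{c,i}=1$. Define

$$
\bar w=\max_{c,i}w_{c,i},\qquad v_{\max}=\max_{c,i}v_cw_{c,i}.
$$

We call $\bar w$ the *mesh*. An allocation is a nonnegative vector $\boldsymbol x=(x_{c,i})$, and its *totals* are $(\sum_ix_{c,i})_{c\in\mathcal C}$. The payoff to $\mathcal X$ is

$$
\pi(\boldsymbol x,\boldsymbol y)=\sum_{c,i}v_cw_{c,i}\,\mathbf 1\{x_{c,i}\ge y_{c,i}\},
$$

and $\mathcal Y$ receives $1-\pi$. With probability one, the totals of $\mathcal X$ and $\mathcal Y$ must lie in

$$
\mathcal A=P_1\cup\dots\cup P_M\qquad\text{and}\qquad\mathcal B=Q_1\cup\dots\cup Q_N,
$$

respectively. The *plans* $P_a$ and $Q_s$ are nonempty compact convex subsets of $\mathbb R_+^C$, and we assume $\mathcal A,\mathcal B\ne\{0\}$. The *support* $A_a$ of $P_a$ is the set of coordinates that are positive somewhere on $P_a$. The support $B_s$ of $Q_s$ is defined in the same way. By convexity, each plan contains a point that is positive on its whole support.

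The principal examples, for a player with budget $Y$, are the following.

- An *unconstrained* player has the single plan $\{z\ge0:\sum_cz_c\le Y\}$.
- A *support constraint* $\mathcal S$ has one plan for each $S\in\mathcal S$, obtained by also requiring $z_c=0$ outside $S$.
- A *minimum investment* $m\in(0,Y]$ has one plan for each $S$ with $m|S|\le Y$, obtained by further requiring $z_c\ge m$ on $S$.

Caps, entry costs and indivisible shipments to contests can be represented in the same way.

We use the following form of Fan's minimax theorem [16]. Suppose a real function on a product of convex sets is affine in each variable, and is upper semicontinuous in the first, which ranges over a compact set. Then $\max\inf=\inf\max$. Since $\pi$ is upper semicontinuous, our game has a value in mixed strategies. We denote it by $\pi^{\rm CB}$.

Dividing contests does not change the Lotto games of Section II-A. A contest bid can be spread in proportion to $w_{c,i}$. Conversely, an allocation corresponds to the contest bid that equals $x_{c,i}/w_{c,i}$ with probability $w_{c,i}$.

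## III. Results

### A. Main theoretical result

Our program has three groups of variables:

- a probability vector $q$ on the plans of $\mathcal Y$;
- vectors $\eta_s\in q_sQ_s$, for $s=1,\dots,N$;
- numbers $h_{a,c},\kappa_{a,c}\ge0$, for $a=1,\dots,M$ and $c\in A_a$.

For $T\subseteq[N]=\{1,\dots,N\}$, write $q(T)=\sum_{s\in T}q_s$ and $\eta_c(T)=\sum_{s\in T}\eta_{s,c}$. Let $\bar q_c=q(\{s:c\notin B_s\})$, and define

$$
G_c(t)=\min\Big\{1,\ \min_{a:\,c\in A_a}\frac{h_{a,c}+\kappa_{a,c}t}{v_c}\Big\},\qquad t\ge0, \tag{2}
$$

where an empty minimum is $+\infty$. The program is

$$
W=\min\ \max_{a}\Big\{\max_{z\in P_a}\sum_{c\in A_a}(h_{a,c}+\kappa_{a,c}z_c)+\sum_{c\notin A_a}v_c\bar q_c\Big\} \tag{3}
$$

subject to

$$
\int_0^\infty\big(q(T)-G_c(t)\big)_+\,dt\le\eta_c(T)\qquad\text{for all }c\in\mathcal C,\ T\subseteq[N]. \tag{4}
$$

It is convex, because $G_c(t)$ is concave in $(h,\kappa)$. It does not involve the division of contests into battlefields.

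**Theorem 3.1.** *Consider any game of Section II-B. The minimum in (3) is attained, and the following hold.*

*1) (Any mesh) We have $|\pi^{\rm CB}-W|\le Cv_{\max}$. If each player is unconstrained or has a support constraint, then $|\pi^{\rm CB}-W|\le v_{\max}$.*

*2) (Exact value) There is $\varepsilon>0$, depending only on the plans and on $\boldsymbol v$, such that*

$$
\pi^{\rm CB}=W\qquad\text{whenever }\bar w\le\varepsilon .
$$

*In this case $\mathcal X$ has an optimal strategy that uses one fixed vector of totals for each plan. Player $\mathcal Y$ has a $\delta$-optimal strategy of this kind for every $\delta>0$, and an optimal one if $A_a=\mathcal C$ for all $a$.*

*3) (Explicit mesh) Suppose that $\mathcal X$ is unconstrained with budget $X$, and that every coordinate of every point of $\mathcal B$ is at most $Y$. Then*

$$
1-W=\max_{q,\ \eta,\ \kappa\ge0}\Big\{\sum_cv_cb_c-\kappa X\Big\},\qquad
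b_c=\min_{T\subseteq[N]}\Big\{1-q(T)+\sqrt{2\kappa\,\eta_c(T)/v_c}\Big\}, \tag{5}
$$

*where $\kappa$ is a scalar. Let $m>0$ be such that some maximizer has $\eta_{s,c}\in\{0\}\cup[q_sm,\infty)$ for all $s,c$. Then $\pi^{\rm CB}=W$, and both players have optimal strategies, whenever*

$$
\bar w\le\min\Big\{\frac14,\ \frac{\min\{m,X\}}{2\max\{X,Y\}}\Big\}. \tag{6}
$$

The solution of the program describes $\mathcal Y$'s strategy. It selects plan $s$ with probability $q_s$ and sends the totals $\eta_s/q_s$. It then divides each total so that, apart from surplus resources, every normalized bid $y_{c,i}/w_{c,i}$ has the unconditional CDF $G_c$.

The condition on $m$ is automatic when $\mathcal Y$ faces a minimum investment $m$, whatever other constraints it has. In that case (6) depends on neither the number nor the values of the contests. Some restriction on the mesh is needed even without constraints [2].

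Part 1 needs no subdivision. Taking one battlefield per contest, it determines the value under arbitrary support constraints on individual battlefields, up to the value of one battlefield.

### B. Comparison with General Lotto

Let $\mathcal X$ be unconstrained, and let $\mathcal Y$ have the support constraint $\mathcal S$. Write $V^{\rm B}(\mathcal S)=1-W$. By Theorem 3.1, this is $\mathcal Y$'s exact value in every sufficiently fine Blotto game.

**Theorem 3.2.** *1) For all values, budgets and families $\mathcal S$,*

$$
\tfrac12V^{\rm L}(\mathcal S)\le V^{\rm B}(\mathcal S)\le V^{\rm L}(\mathcal S).
$$

*2) For all values, budgets and $K\ge1$,*

$$
\tfrac{K}{K+1}V^{\rm L}(\mathcal S_K)\le V^{\rm B}(\mathcal S_K)\le V^{\rm L}(\mathcal S_K)\le V^{\rm B}(\mathcal S_{K+1}).
$$

*As bounds over all numbers of contests, neither $1/2$ nor $K/(K+1)$ can be increased.*

*3) For every family with $\mathcal C\notin\mathcal S$, there are values and budgets for which $V^{\rm B}(\mathcal S)<V^{\rm L}(\mathcal S)$.*

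Thus the unrestricted family is the only one for which General Lotto always gives the value of the finely divided Blotto game. For a player limited to $K$ contests, access to one more contest fully compensates for the hard budget.

### C. Single contests and minimum investments

**Corollary 3.3.** *Let $\mathcal X$ be unconstrained and let $\mathcal Y$ have the support constraint $\mathcal S_1$. If (6) holds with $m=Y$, then*

$$
\pi^{\rm CB}=\max_{\alpha}\Big\{1-\max_cv_c\big(1-\pi^{\rm GL}(\alpha_cX,Y)\big)\Big\}, \tag{7}
$$

*where $\alpha$ ranges over probability vectors on $\mathcal C$.*

The right side of (7) is the quantity ${\rm LB}^*$, which [8, Theorem 3.1] states as a lower bound on $\mathcal X$'s value in the Lotto game. That statement does not hold under the expected budget used there.

To see this, take $\boldsymbol v=(2/3,1/3)$, $X=2$ and $Y=1$. The maximum in (7) occurs at $\alpha_1=1/\sqrt2$ and equals $1-\sqrt2/6\approx0.764$. In the Lotto game, let $\mathcal Y$ choose each contest $c$ with probability $1/2$ and bid uniformly on $[0,4v_c]$. This costs $1$ in expectation and holds $\mathcal X$ to $1/2+X/8=0.75$.

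The proof in [8] takes $\mathcal Y$'s expected spending to be $Y$ conditionally on the chosen contest. The Lotto constraint does not impose this bound, but a hard budget does. In the example, $1-\sqrt2/6$ is the exact Blotto value as soon as each contest has four equal battlefields.

**Corollary 3.4.** *Let $v_c=1/C$ for all $c$. Let the players have budgets $X,Y$ and minimum investments $m_{\mathcal X},m_{\mathcal Y}$. Put $K=\min\{C,\lfloor X/m_{\mathcal X}\rfloor\}$ and $J=\min\{C,\lfloor Y/m_{\mathcal Y}\rfloor\}$. For every sufficiently small mesh,*

$$
\pi^{\rm CB}=1-\frac JC+\frac{KJ}{C^2}\,\pi^{\rm GL}\Big(\frac XK,\frac YJ\Big). \tag{8}
$$

## IV. Establishing the exact value

We first solve a relaxation in which the constraints hold in conditional expectation. We then implement its optimal strategies with the constraints holding on every play. Throughout, $\delta_0$ denotes the point mass at zero.

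### A. The planned game

**Definition 1.** A *planned strategy* for $\mathcal Y$ is a joint law of a plan $s$ and bids $(\zeta_c)_{c\in\mathcal C}$ with the following properties.

- If $c\in B_s$, then $\zeta_c\ge0$. Otherwise $\zeta_c=-1$, and we call $\mathcal Y$ *absent* from $c$.
- For each plan used, there is $y_s\in Q_s$ such that $\mathbb E[\zeta_c\mid s]\le y_{s,c}$ for all $c\in B_s$.

Planned strategies for $\mathcal X$, with plan $a$ and bids $\xi_c$, are defined likewise.

The larger bid wins a contest, and $\mathcal X$ wins if both players are absent. Let $\pi^+$ be $\mathcal X$'s expected payoff when it also wins all other ties, and let $\pi^-$ be its payoff when it loses them.

**Lemma 4.1.** *There are a number $W'$ and planned strategies $F^*,G^*$ such that $\pi^-(F^*,G)\ge W'\ge\pi^+(F,G^*)$ for all planned strategies $F,G$.*

*Proof.* The strategy sets are convex. They are tight by Markov's inequality. They are weakly closed because the plans are compact and expected nonnegative bids are lower semicontinuous. Hence they are compact. The payoff $\pi^+$ is upper semicontinuous in $F$, so Fan's theorem gives

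$$
W':=\max_F\inf_G\pi^+=\inf_G\max_F\pi^+.
$$

For each $s$, choose $y_s^\circ\in Q_s$ positive on $B_s$. Given $G$, modify its bids on $B_s$ as follows: with probability $1-\delta$ add $\delta y^\circ_s$, and otherwise bid zero. The conditional means are at most $(1-\delta)y_s+\delta y_s^\circ\in Q_s$. The resulting strategy $G_\delta$ satisfies

$$
1-\pi^+(F,G_\delta)\ge(1-\delta)\big(1-\pi^-(F,G)\big).
$$

Thus $\inf_G\pi^+=\inf_G\pi^-$ for every $F$, which gives $F^*$.

The same modification for $\mathcal X$ shows that $\sup_F\pi^+=\sup_F\pi^-$ for every $G$. The latter expression is lower semicontinuous in $G$, so it attains its infimum $W'$. This gives $G^*$. ∎

We call planned strategies with these guarantees *optimal*.

### B. Establishing the convex program

Call a law *simple* if it is a finite mixture of $\delta_0$ and uniform laws on nondegenerate bounded intervals in $\mathbb R_+$. We identify laws with their CDFs. The next lemma determines when a bid distribution can be shared among plans with given resources.

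**Lemma 4.2.** *Let $G$ be a law on $\mathbb R_+$, let $q$ be a probability vector, and let $\eta\in\mathbb R_+^N$. There are laws $H_s$ with $G=\sum_sq_sH_s$ and $q_s\operatorname{mean}(H_s)\le\eta_s$ if and only if*

$$
\int_0^\infty(q(T)-G(t))_+\,dt\le\eta(T)\qquad\text{for all }T\subseteq[N].
$$

*If $G$ is continuous on $[0,\infty)$ with finitely many linear pieces, the $H_s$ can be chosen simple.*

*Proof.* The integral equals $\int_0^{q(T)}G^{-1}(u)\,du$. This is the least possible value of $\mathbb E[\zeta\mathbf 1_E]$ when $\zeta\sim G$ and $\mathbb P(E)=q(T)$. Necessity follows.

For sufficiency, consider an ordering $\tau$ of the plans. Assign them consecutive quantile intervals of $G$, of lengths $q_s$, in that order. Let $e^\tau_s$ be the integral of $G^{-1}$ over the interval of plan $s$. It suffices to find a convex combination of the vectors $e^\tau$ that is at most $\eta$.

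If there is none, separation gives $\lambda\ge0$ with $\lambda\cdot\eta<\lambda\cdot e^\tau$ for every $\tau$. Relabel so that $\lambda_1\ge\dots\ge\lambda_N\ge\lambda_{N+1}:=0$, and take $\tau=(1,\dots,N)$. Then

$$
\lambda\cdot e^\tau=\sum_k(\lambda_k-\lambda_{k+1})\int_0^{q([k])}G^{-1}
\le\sum_k(\lambda_k-\lambda_{k+1})\,\eta([k])=\lambda\cdot\eta,
$$

a contradiction. Each resulting $H_s$ is a finite mixture of quantile slices of $G$, which proves the last assertion. ∎

**Definition 2.** A planned strategy is *regular* if, in every contest, its bid has a simple law conditionally on each plan in which the player is present, and its unconditional CDF is concave and piecewise linear on $[0,\infty)$.

**Lemma 4.3.** *The minimum in (3) is attained and equals $W'$. Both players have regular optimal planned strategies. For $\mathcal Y$, every minimizer yields one with the CDFs (2) and with $y_s=\eta_s/q_s$.*

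*Proof.* Take a feasible point. By (4) with $T=[N]$, each $G_c$ reaches one and is therefore a CDF. Lemma 4.2 splits it into simple laws $H_{s,c}$. If $q_s>0$ and $c\notin B_s$, then $\eta_{s,c}=0$ and $H_{s,c}=\delta_0$. We relabel this bid as absence.

This defines a regular planned strategy. Against it, plan $a$ of $\mathcal X$ earns

$$
\sum_{c\in A_a}v_c\,\mathbb E[G_c(\xi_c)\mid a]+\sum_{c\notin A_a}v_c\bar q_c \tag{9}
$$

under $\pi^+$. By (2), this is at most the objective in (3). Hence every feasible point has objective at least $W'$.

Conversely, take $G^*$ from Lemma 4.1. Let $q$ be its plan probabilities, let $\eta_s=q_sy_s$, and let $G_c^*$ be its marginal CDFs. For $z\geq0$, define

$$
\Gamma_c(z)=\sup\{v_c\,\mathbb E\,G^*_c(\xi):\ \xi\ge0,\ \mathbb E\xi\le z\}.
$$

This function is bounded and concave, and $\Gamma_c\ge v_cG_c^*$. Optimality of $G^*$ gives, for each $a$,

$$
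\sup_{z\in P_a}\sum_{c\in A_a}\Gamma_c(z_c)+\sum_{c\notin A_a}v_c\bar q_c\le W'. \tag{10}
$$

The relative interior of $P_a$ meets the open positive orthant of $\mathbb R^{A_a}$. Fenchel duality with dual attainment [17, Theorem 31.1] therefore gives numbers $\kappa_{a,c}$ such that

$$
\sup_{z\in P_a}\sum_{c\in A_a}\Gamma_c(z_c)=\max_{z\in P_a}\sum_{c\in A_a}(h_{a,c}+\kappa_{a,c}z_c),
\qquad h_{a,c}=\sup_{t\ge0}\{\Gamma_c(t)-\kappa_{a,c}t\}.
$$

Here $h_{a,c}\ge0$, and its finiteness forces $\kappa_{a,c}\ge0$. The CDFs (2) satisfy $G_c\ge G_c^*$. Lemma 4.2, applied to $\max\{\zeta_c,0\}$, shows that $G^*_c$ satisfies (4). Hence so does $G_c$. By (10), this feasible point has objective at most $W'$.

Finally, against $F^*$ and under $\pi^-$, plan $s$ earns $\mathcal Y$ the amount $\sum_{c\in B_s}v_c\mathbb E[F_c^*(\zeta_c)\mid s]$. This has the form (9) with the roles exchanged and the last sum omitted. The same duality argument and Lemma 4.2 therefore turn $F^*$ into a regular optimal strategy. ∎

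### C. Establishing the hard constraints

We state the transfer to the Blotto game in the notation of $\mathcal Y$.

**Lemma 4.4.** *Take a regular optimal planned strategy with conditional laws $H_{s,c}$, whose CDFs $G_c$ are $L$-Lipschitz on $[0,\infty)$. Let $\gamma\ge0$. Suppose that, for each plan $s$ used, there are jointly distributed variables $\zeta_{c,i}\sim H_{s,c}$, for $c\in B_s$, and a random allocation $\boldsymbol y$ with totals in $Q_s$, such that*

$$
y_{c,i}\ge w_{c,i}(\zeta_{c,i}-\gamma)
$$

*holds on all but at most $d$ of these battlefields. Then $\pi^{\rm CB}\le W+dv_{\max}+L\gamma$. The corresponding hypothesis for $\mathcal X$ gives a strategy that guarantees $W-dv_{\max}-L\gamma$.*

*Proof.* Fix an allocation $\boldsymbol x$ with totals in $P_a$, and put $\xi_{c,i}=x_{c,i}/w_{c,i}$. Choosing plan $a$ and bidding $\xi_{c,i}$ with probability $w_{c,i}$ in each $c\in A_a$ is a planned strategy. Hence

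$$
\sum_{c\in A_a}\sum_iv_cw_{c,i}G_c(\xi_{c,i})+\sum_{c\notin A_a}v_c\bar q_c\le W. \tag{11}
$$

Let $\mathcal Y$ draw $s$ and allocate $(1-\delta)y_{c,i}+\delta w_{c,i}y^\circ_{s,c}$. The totals remain in $Q_s$, and every battlefield in $B_s$ receives a positive amount. If $c\notin A_a$, player $\mathcal X$ wins $(c,i)$ only when $\mathcal Y$ is absent.

If $c\in A_a$ and the battlefield is not exceptional, $\mathcal X$ wins only when $\mathcal Y$ is absent or $\zeta_{c,i}\le\xi_{c,i}/(1-\delta)+\gamma$. Since $G_c$ is concave and nonnegative, this event has probability at most $G_c(\xi_{c,i})/(1-\delta)+L\gamma$. By (11), $\mathcal X$ earns at most $W/(1-\delta)+dv_{\max}+L\gamma$. Now let $\delta\to0$.

The perturbation was needed only for $c\notin A_a$. We can therefore take $\delta=0$ when all plans of $\mathcal X$ have full support. It is also unnecessary with the roles exchanged, since $\mathcal Y$ never wins a battlefield with a zero allocation. ∎

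*Proof of Theorem 3.1, part 1.* Fix a plan $s$ of a regular optimal strategy. Round the laws $H_{s,c}$ down to a finite grid of step $\gamma$. Consider the polytope of all assignments of a probability vector on this grid to each of the $n$ battlefields in $B_s$. Intersect it with the $d\le C$ equations that keep each expected contest total equal to its value under the rounded laws.

A vertex of this intersection has at most $n+d$ positive entries. Thus it assigns a deterministic bid to all but at most $d$ battlefields. Write the rounded laws as a convex combination of vertices, and draw a vertex accordingly. Allocate $w_{c,i}$ times the bid on its deterministic battlefields, and zero on the others. The totals are at most $y_s$, and we add resources to make them equal to $y_s$.

To define $\zeta_{c,i}$, draw a grid bid from the chosen vertex, and then draw from $H_{s,c}$ conditioned on having that rounded value. Lemma 4.4 applies. Let $\gamma\to0$, and argue likewise for $\mathcal X$.

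For an unconstrained player or a support constraint, it suffices to keep the expected sum of all allocations fixed. Then $d=1$, and the allocation is admissible without adding resources. ∎

For exactness we need to avoid exceptional battlefields. Given the weights $(w_i)$ of one contest, say that a law $H$ *fits in* $z$ if there are jointly distributed variables $\zeta_i\sim H$ with $\sum_iw_i\zeta_i\le z$ almost surely.

**Lemma 4.5.** *For every simple law $H$ there is $\varepsilon(H)>0$ such that $H$ fits in its mean whenever $\max_iw_i\le\varepsilon(H)$.*

The Appendix gives the proof and a formula for $\varepsilon(H)$.

*Proof of Theorem 3.1, part 2.* Fix regular optimal strategies for both players. They involve finitely many simple laws $H$. Let $\varepsilon$ be the least of the numbers $\varepsilon(H)$.

If $\bar w\le\varepsilon$, each $H_{s,c}$ fits in $y_{s,c}$. Allocate $w_{c,i}\zeta_{c,i}$ using such a coupling, and add any surplus so that the totals equal $y_s$. Do the same for $\mathcal X$. Lemma 4.4 and its proof, with $d=\gamma=0$, give all the assertions. ∎

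### D. Establishing the explicit mesh

Call a law *decreasing* if it has bounded support in $\mathbb R_+$ and a concave CDF on $[0,\infty)$. An atom at zero is allowed. The next two lemmas are proved in the Appendix. The first is a consequence of [11].

**Lemma 4.6.** *Finitely many decreasing laws on $[0,z]$, whose means sum to at most $z$, have a coupling whose sum is at most $z$ almost surely.*

**Lemma 4.7.** *Let $\max_iw_i\le1/4$, and let $G=(1-b)\delta_0+b\,{\rm Unif}[0,\ell]$ with $b,\ell>0$. Suppose that $G=\sum_sq_sH_s$, where $q_s>0$ and $H_s$ has mean $z_s$. Then $G=\sum_sq_sH'_s$, where each $H'_s$ is simple, has mean $z_s$, and fits in $\max\{z_s,\ \ell\max_iw_i\}$.*

*Proof of Theorem 3.1, part 3.* Player $\mathcal X$ has one plan, so the objective in (3) is $\sum_ch_c+X\max_c\kappa_c$. We may raise every $\kappa_c$ to their maximum $\kappa$, and assume $h_c=v_c(1-b_c)$ with $b_c\in[0,1]$. For $\kappa>0$, constraint (4) becomes

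$$
\frac{v_c}{2\kappa}\big(q(T)-1+b_c\big)_+^2\le\eta_c(T). \tag{12}
$$

For $\kappa=0$, it forces $b_c=0$. Taking the largest feasible $b_c$ gives (5).

Since $\mathcal B\ne\{0\}$, the objective in (5) is positive for a suitable single plan and small $\kappa>0$. Hence every maximizer has $\kappa>0$. Fix the maximizer in the statement. Its CDFs are

$$
G_c=(1-b_c)\delta_0+b_c\,{\rm Unif}[0,\ell_c],\qquad \ell_c=v_cb_c/\kappa .
$$

We claim that $\ell_c\le2\max\{X,Y\}$. Suppose otherwise. Let $T$ attain the minimum that defines $b_c$, and put $u=q(T)$. Then $u-1+b_c\ge0$, and (12) is an equality for $T$. Subtracting it from (12) for $[N]$ gives

$$
\frac{v_c}{2\kappa}(1-u)\big(2b_c-(1-u)\big)\le\eta_c([N]\setminus T)\le(1-u)Y .
$$

The left side is at least $(1-u)\ell_c/2$. Since $\ell_c>2Y$, every minimizing $T$ has $u=1$.

With $q$ and $\eta$ fixed, it follows that $v_cb_c=\sqrt{2\kappa v_c\eta_c([N])}$ in a neighborhood of $\kappa$. The derivative of this expression is $\ell_c/2>X$, and the other $b_{c'}$ are nondecreasing in $\kappa$. Increasing $\kappa$ would improve (5). This contradiction proves the claim. By (6),

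$$
\bar w\,\ell_c\le\min\{m,X\}. \tag{13}
$$

For $\mathcal Y$, apply Lemma 4.7 to the strategy of Lemma 4.3 in each contest with $b_c>0$. A law with mean zero is $\delta_0$ and needs no resources. A law with positive mean belongs to a plan with $y_{s,c}\ge m$, so by (13) its replacement fits in $y_{s,c}$. Lemma 4.4, with $d=\gamma=\delta=0$, gives a Blotto strategy that holds $\mathcal X$ to $W$.

For $\mathcal X$, take a regular optimal planned strategy. Playing it against the CDFs $G_c$ gives

$$
\sum_cv_c(1-b_c)+\kappa\sum_c\mathbb E\min\{\xi_c,\ell_c\}\ \ge\ W=\sum_cv_c(1-b_c)+\kappa X .
$$

Since $\sum_c\mathbb E\xi_c\le X$, we have $\xi_c\le\ell_c$ almost surely. By (13), the laws of $w_{c,i}\xi_c$ are decreasing laws on $[0,X]$. Their means sum to at most $X$. Lemma 4.6 couples them within the hard budget, and Lemma 4.4 completes the proof. ∎

## V. Establishing the comparison and the closed forms

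*Proof of Theorem 3.2.* Player $\mathcal X$ is never absent, so under $\pi^+$ the absence of $\mathcal Y$ is equivalent to a zero bid. Thus $V^{\rm B}$ is the best guarantee among Lotto strategies that choose $S\in\mathcal S$ and have expected spending at most $Y$ conditionally on $S$. In particular, $V^{\rm B}\le V^{\rm L}$.

*The bound $1/2$.* Take any Lotto strategy. Let $q_S$ be the probability that its support is $S$, and let $Y_S$ be its conditional expected spending. Put $\rho_S=\max\{1,Y_S/Y\}$, so that $\sum_Sq_S\rho_S\le2$.

Choose plan $S$ with probability $q_S\rho_S/2$, and bid nothing with the remaining probability. Given $S$, follow the original conditional strategy with probability $1/\rho_S$, and otherwise bid nothing. This is a planned strategy, and it earns exactly half the original payoff against every opponent.

*The bounds for $\mathcal S_K$.* Take a Lotto strategy for $\mathcal S_K$. Let $p_c=\mathbb P(y_c>0)$ and $e_c=\mathbb E[y_c\mid y_c>0]$, omitting contests with $p_c=0$. Then $p$ belongs to

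$$
\Big\{p':\ 0\le p'_c\le1,\ \ \sum_cp'_c\le K,\ \ \sum_ce_cp'_c\le Y\Big\}.
$$

A vertex has at most two fractional coordinates. If it has two, then $\sum_cp'_c=K$, so exactly $K-1$ coordinates equal one. In every case its support has size at most $K+1$.

Draw a vertex $p'$ with mean $p$. In contest $c$, bid with probability $p'_c$ according to the original law of $y_c$ given $y_c>0$. This preserves all marginals and gives a planned strategy for $\mathcal S_{K+1}$. Hence $V^{\rm L}(\mathcal S_K)\le V^{\rm B}(\mathcal S_{K+1})$.

Dropping a uniformly random contest from each plan of size $K+1$ gives $V^{\rm B}(\mathcal S_K)\ge\frac K{K+1}V^{\rm B}(\mathcal S_{K+1})$. This proves the chain of inequalities.

*Sharpness.* Ratios are unaffected by normalizing the values. Take one contest of value $1$ and $n\geq K$ contests of value $\epsilon<1/2$. Let $X=1$ and $Y=2\epsilon$. If $\mathcal X$ bids uniformly on $[0,2]$ in the large contest, each contest in a plan earns $\mathcal Y$ at most $\epsilon$. Thus $V^{\rm B}(\mathcal S_K)\le K\epsilon$.

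In the Lotto game, let $\mathcal Y$ bid uniformly on $[0,2]$ in the large contest with probability $2\epsilon(1-\epsilon)$. Otherwise, let it bid $\tau=2\epsilon^2/K$ in each of $K$ uniformly chosen small contests. This respects the expected budget. In expectation, $\mathcal X$ bids at least $\tau$ in at most $1/\tau$ contests. Therefore

$$
V^{\rm L}(\mathcal S_K)\ge\epsilon(1-\epsilon)+(1-2\epsilon)K\epsilon\Big(1-\frac1{n\tau}\Big).
$$

Letting $n\to\infty$ and then $\epsilon\to0$ shows that $K/(K+1)$ is sharp. The case $K=1$ shows that $1/2$ is sharp.

*Strict gaps.* Take a minimal set outside $\mathcal S$, and let its size be $k+1\ge2$. Give one of its contests value $1$, and give the other $k$ value $\epsilon<1/(2k+2)$. For the moment, give all remaining contests value zero. Let $r=Y/X=k/(k+1)$ and $\phi=1+k\epsilon$.

In the Lotto game, $\mathcal Y$ can omit one of these $k+1$ contests uniformly at random and bid uniformly on $[0,2Xv_c/\phi]$ in the others. This guarantees $r\phi/2$.

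In the planned game, let $\mathcal X$ use the CDF $\min\{1,\lambda t\}$ in the large contest and $\min\{1,(\mu+\lambda t)/\epsilon\}$ in the small ones. Here $0\le\mu<\epsilon$, and the budget is met by taking

$$
\lambda=\frac{1+k(\epsilon-\mu)^2/\epsilon}{2X}.
$$

A plan that omits the large contest earns at most $k\epsilon<r\phi/2$. Any other plan contains at most $k-1$ small contests, and earns at most $(k-1)\mu+\lambda Y$. At $\mu=0$, this expression equals $r\phi/2$ and has derivative $k-1-rk=-1/(k+1)$. A small $\mu>0$ therefore gives $V^{\rm B}<V^{\rm L}$.

Both values are Lipschitz in $\boldsymbol v$, so the gap persists when the remaining contests receive small positive values. ∎

*Proof of Corollary 3.3.* Increasing $\eta$ cannot reduce the objective in (5). Some maximizer therefore sends the whole budget to the chosen contest, and Theorem 3.1 applies with $m=Y$. It remains to compute $W$.

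Given $\alpha$, let $\mathcal X$ use in contest $c$ its optimal Lotto strategy for budgets $(\alpha_cX,Y)$. Plan $\{c\}$ then earns $\mathcal Y$ at most $v_c(1-\pi^{\rm GL}(\alpha_cX,Y))$. Conversely, every planned strategy of $\mathcal X$ has means at most $\alpha_cX$ for some $\alpha$. Player $\mathcal Y$ secures the largest of these amounts by choosing the corresponding contest and using (1). This proves (7). ∎

*Proof of Corollary 3.4.* Let $F$ and $G$ be the CDFs (1) for the budgets $X/K$ and $Y/J$, and put $p=\pi^{\rm GL}(X/K,Y/J)$. Then $G(X/K)=p$ and $F(Y/J)=1-p$.

Let $\mathcal Y$ choose $J$ contests uniformly at random and bid according to $G$ in each. This is a planned strategy because $Y/J\ge m_{\mathcal Y}$. Every plan of $\mathcal X$ has at most $K$ contests. Since $G$ is nonnegative, nondecreasing and concave, (9) is at most $1-J/C+(J/C^2)K\,G(X/K)$. This is the right side of (8).

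The corresponding strategy for $\mathcal X$ holds $\mathcal Y$ to

$$
\frac JC\Big(1-\frac KC+\frac KCF(Y/J)\Big)=\frac JC-\frac{KJ}{C^2}\,p .
$$

The two guarantees agree, and part 2 of Theorem 3.1 applies. ∎

## VI. Conclusion and Future Work

We determined the value of Colonel Blotto games in which both players' contest totals lie in finite unions of compact convex sets, provided the contests are divided finely enough. The relaxation that gives this value imposes the constraints conditionally on each player's plan. The usual General Lotto relaxation can overstate a support-constrained player's payoff by a factor approaching two.

Three questions remain. When both players are constrained, our mesh threshold depends on the optimal strategies, and a bound in terms of the primitive data would be useful. The number of plans can be exponential in $C$, so efficient computation for succinctly described constraints needs further ideas. Finally, our minimum investments apply to contests. Minimum bids on individual battlefields restrict the division inside a contest and are not covered by our exact results.

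## References

[1] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND Research Memorandum RM-408, 1950.

[2] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, 2006.

[3] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, 2008.

[4] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[5] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979, 2026.

[6] V. Perchet, P. Rigollet, and T. Le Gouic, "An algorithmic solution to the Blotto game using multi-marginal couplings," arXiv:2202.07318, 2022.

[7] M. Bichler and A. Ghosh, "Efficient equilibrium computation in Colonel Blotto games," arXiv:2611.05221, 2026.

[8] K. Paarporn and J. R. Marden, "Beyond arbitrary allocations: Security values in constrained General Lotto games," arXiv:2604.06329, 2026.

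[9] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "A General Lotto game with asymmetric budget uncertainty," arXiv:2106.12133, 2021.

[10] S. Afiouni, J. Cerny, C. K. Ling, and C. Kroer, "Colonel Blotto with battlefield games," arXiv:2511.06518, 2025.

[11] B. Wang and R. Wang, "Joint mixability," *Mathematics of Operations Research*, vol. 41, 2016.

[12] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, 1991.

[13] T. Mao, B. Wang, and R. Wang, "Sums of standard uniform random variables," *Journal of Applied Probability*, vol. 56, 2019.

[14] A. Kleiner, B. Moldovanu, and P. Strack, "Extreme points and majorization: Economic applications," *Econometrica*, vol. 89, 2021.

[15] I. Arieli, Y. Babichenko, R. Smorodinsky, and T. Yamashita, "Optimal persuasion via bi-pooling," *Theoretical Economics*, vol. 18, 2023.

[16] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

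[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

Throughout the Appendix, $(w_i)$ are positive weights that sum to one, and $\bar w=\max_iw_i$. If a law fits in its own mean, the corresponding weighted sum equals that mean almost surely.

### A. Proof of Lemma 4.6

We use the following theorem of Wang and Wang [11, Theorem 3.2]. Laws with nonincreasing densities on their supports $[0,\ell_i]$, and with means $\mu_i$, have a coupling with constant sum if and only if

$$
\max_i\ell_i\le\sum_i\mu_i\le\sum_i\ell_i-\max_i\ell_i .
$$

Since $\ell_i\ge2\mu_i$, the first inequality implies the second.

The case $z=0$ is trivial. Otherwise, if the given means have sum $\mu<z$, add two auxiliary laws ${\rm Unif}[0,z-\mu]$. The total mean is now $z$. Replace every atom at zero by the same mass spread uniformly on $[0,\epsilon]$, where $0<\epsilon\le z$. The total mean is at least $z$, so the theorem applies. Take a weak subsequential limit of the couplings as $\epsilon\to0$, and discard the auxiliary variables. ∎

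In particular, a decreasing law on $[0,\ell]$ with mean $z$ fits in $\max\{z,\bar w\ell\}$. By translation, every uniform law fits in its mean when $\bar w\le1/2$.

### B. Weighted sums of uniform variables

For equal weights, stronger results than the next lemma are proved in [13]. The split used in its proof also appears in [7].

**Lemma A.1.** *Let $\bar w\le1/4$.*

*1) Suppose that $0<p<1$, that $pz_1+(1-p)z_2=1/2$, and that $0\le z_2-z_1\le1/2$. Then ${\rm Unif}[0,1]=pH_1+(1-p)H_2$, where $H_j$ is simple, has mean $z_j$, and fits in $z_j$.*

*2) Every law with mean $1/2$ that is supported on an interval of length $1/2$ is the law of $\sum_iw_iU_i$, for some jointly distributed $U_i\sim{\rm Unif}[0,1]$.*

*Proof.* By reflection about $1/2$, assume $p\le1/2$. Then

$$
z_1=\tfrac12-(1-p)(z_2-z_1)\ge\tfrac p2,\qquad 1-z_2=\tfrac12-p(z_2-z_1)\ge\tfrac14 .
$$

Take $H_1={\rm Unif}[0,2z_1]$, which fits in its mean. The density of $pH_1$ is at most one, so the remainder $H_2$ is a law with nondecreasing density. Its reflection is decreasing and has mean $1-z_2\ge\bar w$. By Lemma 4.6, the reflection has a coupling with constant weighted sum. Hence so does $H_2$. This proves part 1.

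The attainable laws in part 2 form a convex, weakly compact set. By part 1, this set contains all laws of the stated kind with at most two support points. Their convex combinations include all finitely supported laws of that kind, which are weakly dense. ∎

### C. Proof of Lemma 4.5

The case $H=\delta_0$ is immediate. Otherwise write $H=\sum_{j=1}^kp_jH_j$ with $p_j>0$, where each $H_j$ is $\delta_0$ or a uniform law supported in $[0,D]$. Let $H_1$ be uniform on an interval of length $\Lambda>0$. Put $p_*=\min_jp_j$ and

$$
\varepsilon(H)=\frac{p_*\Lambda}{6kD}.
$$

Divide a circle of length one into $k$ colored arcs of lengths $p_j$. Superimpose a second partition into battlefield arcs of lengths $w_i$, rotated uniformly at random. A similar rotation is used for approximate implementation in [7].

Given the rotation, assign battlefield $i$ the mixture of the $H_j$ in the proportions in which its arc is colored. Averaged over the rotation, this law is $H$. For every rotation, the weighted sum of the assigned means is $\operatorname{mean}(H)$.

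Let $I_j$ be the set of battlefields whose arcs have only color $j$, and let $I_0$ contain the others. Then $|I_0|\le k$, and

$$
\omega_j:=\sum_{i\in I_j}w_i\ge p_j-2\bar w\ge\tfrac23p_*\ge4\bar w\qquad(j=1,\dots,k).
$$

Condition on the partition $(I_0,\dots,I_k)$, which takes finitely many values. All expectations below are conditional on it. Draw the rotation and then the bids in $I_0$ from their assigned laws. The weighted sum $Z=\sum_{i\in I_0}w_i\zeta_i$ satisfies

$$
0\le Z\le k\bar wD\le\omega_1\Lambda/2,\qquad
\mathbb EZ+\sum_{j=1}^k\omega_j\operatorname{mean}(H_j)=\operatorname{mean}(H).
$$

Within each $I_j$, the normalized weights are at most $1/4$. For $j\ge2$, couple the bids so that their weighted sum is $\omega_j\operatorname{mean}(H_j)$. By Lemma A.1, after rescaling, the bids in $I_1$ can be coupled so that their weighted sum has the law of

$$
\omega_1\operatorname{mean}(H_1)+\mathbb EZ-Z.
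$$

Draw them from this coupling conditioned on their weighted sum being equal to the displayed value. Their marginals remain $H_1$. The total weighted sum is now $\operatorname{mean}(H)$ almost surely, and every unconditional marginal is $H$. ∎

### D. Proof of Lemma 4.7

A law with $z_s=0$ is $\delta_0$, and we leave it unchanged. Removing these laws and renormalizing preserves the form of $G$. After merging equal means, we may assume that $0<z_1<\dots<z_k<\ell$.

For a probability vector $r$ on these points, define

$$
\Delta_r(t)=\mathbb E_G(t-\zeta)_+-\sum_jr_j(t-z_j)_+ .
$$

Let $\mathcal D$ be the compact convex set of those $r$ for which $\Delta_r\ge0$ on $[0,\ell]$ and $\Delta_r(\ell)=0$. Jensen's inequality gives $q\in\mathcal D$. A mixture of laws that fit in the same amount also fits in that amount. It therefore suffices to construct the decomposition when $q$ is replaced by an extreme point $r$ of $\mathcal D$.

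*Reduction to two means.* The first term of $\Delta_r$ is differentiable on $(0,\infty)$. At each support point of $r$, the function $\Delta_r$ therefore has a strictly concave kink, and so must be positive. Between support points it is a strictly convex quadratic. Hence it has finitely many zeros $0=t_0<\dots<t_n=\ell$.

At each positive zero, both $\Delta_r$ and its derivative vanish. Thus $G$ and $r$ have the same mass and first moment on each of the blocks $[0,t_1],(t_1,t_2],\dots,(t_{n-1},t_n]$.

Suppose that a block contained three support points of $r$. There is a nonzero perturbation of their masses that preserves total mass and mean. It changes $\Delta_r$ only between the outer two points, where $\Delta_r$ is bounded away from zero. Small perturbations of either sign stay in $\mathcal D$, contradicting extremality. Each block therefore contains one or two support points.

Fix a block with endpoints $\alpha<\beta$, and let $H$ be $G$ conditioned on it. If the block has one support point, assign $H$ to that point. The law $H$ is uniform or decreasing, so it fits as required.

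Otherwise, call the two points $z_1<z_2$, and let their conditional masses be $p$ and $1-p$. Nonnegativity of $\Delta_r$ and equality of the means give, for $t\in[\alpha,\beta]$,

$$
\mathbb E_H(t-\zeta)_+\ge p(t-z_1),\qquad \mathbb E_H(\zeta-t)_+\ge(1-p)(z_2-t). \tag{14}
$$

*Blocks with $\alpha>0$.* Here $H$ is uniform. The first inequality in (14), at $t=\alpha+p(\beta-\alpha)$, gives $z_1\ge\alpha+p(\beta-\alpha)/2$. Equivalently, $z_2-z_1\le(\beta-\alpha)/2$. Part 1 of Lemma A.1, after rescaling, gives the decomposition.

*The block with $\alpha=0$.* Here $H=(1-\theta)\delta_0+\theta\,{\rm Unif}[0,\beta]$ for some $\theta\in(0,1]$. If $z_2\le\beta/2$, assign to each $z_j$ the mixture of $\delta_0$ and ${\rm Unif}[0,\beta]$ with mean $z_j$. These two decreasing laws average to $H$.

If $z_2>\beta/2$, assign to $z_2$ the law ${\rm Unif}[2z_2-\beta,\beta]$, which fits in its mean. The second inequality in (14), at $t=2z_2-\beta$, gives

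$$
\frac{1-p}{2(\beta-z_2)}\le\frac\theta\beta .
$$

Subtracting $1-p$ times this uniform law from $H$ therefore leaves $p$ times a decreasing law with mean $z_1$. Assign that law to $z_1$.

In both cases, Lemma 4.6 shows that each decreasing law assigned to $z_j$ fits in $\max\{z_j,\bar w\ell\}$. All the laws constructed are simple, and $q$ is a finite convex combination of extreme points of $\mathcal D$. This completes the proof. ∎
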